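# Context-Weighted Risk Minimization: Near-Optimal Risk-Dependent Rates for N-Tuples Weak Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In N-tuples learning, instances arrive in groups whose hidden labels satisfy a known constraint. The existing unified risk estimator uses only the marginal distribution at each position. It requires a rank condition, and its known guarantee is a square-root rate. This paper weights each instance by what the other members of its tuple reveal about its label. We introduce an explicit curve $V(t)$, computed from the constraint, and show that the data are worth about $V(L+\varepsilon)$ labeled examples when the best risk is $L$ and the target excess risk is $\varepsilon$. The upper bound holds for every constraint and tuple length, and needs neither the rank condition nor an initial classifier. In the low-risk regime, for classes of large enough VC dimension, lower bounds match it up to logarithmic factors and a constant rescaling of $t$. A global exchange of the two classes, which is sometimes unidentifiable, is resolved under a dimension-free condition. We also obtain a sharper Rademacher bound for general losses and evaluate the curve in four standard scenarios.

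**Index Terms.** Weakly supervised learning, N-tuples learning, unbiased risk estimator, fast rates, minimax lower bound.

## I. Introduction

Weakly supervised learning replaces instance labels with cheaper signals. With positive and unlabeled data [2], or with two unlabeled samples of different class priors [3], the risk can be rewritten in terms of observable distributions. The same approach applies to similar pairs [4] and to pairwise comparisons [5].

Huang, Li, Hua and Yang [1] extended this approach to $N$-tuples whose label vector lies in an arbitrary known set. For $n$ tuples and $m$ unlabeled points, their main theorem states that
$$R(\hat g)-R(g^*)\le K_n/\sqrt n+K_u/\sqrt m, \tag{1}$$
provided that a matrix of marginal class proportions has full column rank. Zhang et al. [6] later treated tuples with an exact number of positives, under a similar condition. Both methods discard the dependence within a tuple. For example, they cannot use balanced tuples whose members all share one label.

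Sharper results exist in neighboring models. Wang, Tsamoura and Roth [7] prove realizable bounds when an unambiguous function of the hidden labels is observed. Optimistic and near-optimal rates are known for label proportions [8]–[10]. Chen et al. [11] identify an effective sample size, independent of the best risk, for labels hidden by an unknown matching. Wei et al. [12] weight instances by posteriors given the whole group, which is unbiased when the true class posteriors are used. To our knowledge, the sample complexity under a general constraint has not been determined as a function of the best achievable risk.

This paper addresses that question. If a class of VC dimension $d$ has best risk at most $L$, excess risk $\varepsilon$ becomes attainable roughly when
$$V(L+\varepsilon)\ \gtrsim\ d\,(L+\varepsilon)/\varepsilon^2 .$$
The right side is the supervised sample complexity. The curve $V$ is nonincreasing, and (1) uses at most its smallest value, $V(1/2)$. Table I shows the difference.

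**Table I.** Order of $V(t)/n$ for balanced classes, $N\ge3$ and $m\ge nN$.

| Constraint | Marginals only ($t=1/2$) | Low risk ($t\le c/N$) |
|---|---|---|
| Comparisons | $N$ | $N$ |
| Similar | $0$ | $N$ |
| Mixed-class | $0$ | $N2^{-N}$ |
| Not-all-negative | $N4^{-N}$ | $N2^{-N}$ |
| Positive majority ($N$ odd) | $1$ | $\sqrt N$ |
| Parity | $0$ | $N$ |

The contributions are as follows.

- **Context-weighted estimator.** We construct an unbiased risk estimator whose weights depend on a pilot classifier's predictions for the rest of the tuple. The pilot is learned and calibrated from the weak data.
- **Improved error bounds.** We strengthen (1) for Lipschitz losses and prove fast rates for classification. The constants do not depend on the constraint or on $N$.
- **Lower bounds.** We show that the same curve limits every learner, for each constraint and each class of sufficiently large VC dimension.

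Three ideas are borrowed. The curve $V$ is an affine transform of the extrinsic mean-square error function of coding theory [13]. The weights act as instrumental variables, and our pilot search inverts tests in the spirit of Anderson and Rubin [14]. We strengthen those tests by smoothing and reverse hypercontractivity, following [15], [16], and prove the particular inequality that we need.

## II. Preliminaries

Labels lie in $\{0,1\}$. The class priors $\tau_1=\tau\in(0,1)$ and $\tau_0=1-\tau$ are known, and $\tau_*=\min(\tau_0,\tau_1)$. The class-conditional laws $P_0,P_1$ are unknown. Writing $Pf=\int f\,dP$, the risk is
$$R(g)=\sum_{y}\tau_y\,P_y\,\ell(g(\cdot),y).$$
Let $g^*$ minimize $R$ over a class $\mathcal G$. We write $R_{01}$ for the misclassification risk of a binary classifier. We assume that minimizers exist and that the usual measurability conditions hold.

A *channel* randomizes each label independently. A binary channel $K=(e_0,e_1)$ has error rates $e_y=\Pr(Z\ne y\mid Y=y)$ and slope $\sigma(K)=1-e_0-e_1$. Every binary classifier induces such a channel.

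Positive constants $c,C$ depend only on $\tau$, unless stated otherwise, and may change between occurrences.

## III. Context-Weighted Framework

This section describes the data, derives the risk estimator, and states the upper and lower bounds.

### A. Generation Process of Training Data

**N-tuples data.** Fix a nonempty proper subset $S\subset\{0,1\}^N$. As in [1], the labels of a tuple are independent Bernoulli$(\tau)$ variables conditioned to lie in $S$. Given the labels, the instances are independent with laws $P_{Y_j}$. We observe the instances of $n\ge 3$ independent tuples.

**Pointwise unlabeled data.** We also observe $m\ge0$ independent points from $\tau_0P_0+\tau_1P_1$. To avoid rounding, $n$ and $m$ are multiples of three.

Call each tuple and each unlabeled point a *block*. Index all $M=nN+m$ instances by $s$, and put
$$\alpha_s=\mathbb EY_s,\qquad \pi=\frac1M\sum_s\alpha_s,\qquad \Lambda=\log(eM/\delta),$$
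where $\delta\in(0,1/2)$ is the failure probability.

Pass the labels through a channel $K$, with any output space. The *context* $Z_{-s}$ consists of the outputs at the other positions of the block containing $s$. Define
$$r_s^K=\Pr(Y_s=1\mid Z_{-s}),\qquad V(K)=\sum_s\mathbb E(r_s^K-\pi)^2=\min_{a\in\mathbb R}\sum_s\mathbb E(r_s^K-a)^2. \tag{2}$$
Write $V(t)$ for $V((t,t))$ when $t\le1/2$, and set $V(t)=V(1/2)$ for larger $t$. This curve depends only on $S,\tau,n,m$.

**Lemma 1.** *The curve $V$ is nonincreasing, $V(t)\le M\pi(1-\pi)$, and $V(1/2)=\sum_s(\alpha_s-\pi)^2$. For $t\le1/2$:*

1. *a binary channel with both error rates at most $t$ has $V(K)\ge V(t)$;*
2. *a channel with all likelihood ratios in $[t/(1-t),(1-t)/t]$ has $V(K)\le V(t)$.*

For $m>0$, the rank condition of [1] is exactly $V(1/2)>0$.

One ambiguity can be unavoidable. If $\tau=1/2$ and $S$ is closed under complementation, exchanging $P_0$ and $P_1$ leaves the data law unchanged. To quantify this, let $P_K^B$ be the law of the outputs of a binary channel in block $B$, and set
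$$\mathsf H^2(K,K')=\sum_B\sum_z\Big(\sqrt{P_K^B(z)}-\sqrt{P_{K'}^B(z)}\Big)^2 .$$
Let $\Gamma(t)$ be the infimum of $\mathsf H^2(K,\overline{K'})$ over channels $K,K'$ with error rates at most $\min(t,1/4)$. The bar complements the output.

**Lemma 2.** $\Gamma(t)\ge\max\{V(1/2)/(6N),\ m(|2\tau-1|-2t)_+^2\}$.

Appendix A proves both lemmas.

### B. Unbiased Risk Estimator

Let $Z_s$ be the prediction on $X_s$ of a fixed, possibly randomized, pilot classifier with channel $K$. If $V(K)>0$, define
$$w_s^y=\frac1M+\frac{(y-\pi)(r_s^K-\pi)}{V(K)},\qquad 
\widehat R(g)=\sum_y\tau_y\sum_s w_s^y\,\ell(g(X_s),y). \tag{3}$$

**Theorem 1.** *For every bounded $f$, $\mathbb E\sum_s w_s^yf(X_s)=P_yf$. Hence $\widehat R$ is unbiased for every bounded loss.*

See Appendix B for the proof. The weights involve only two unknown numbers, the error rates of the pilot. Section V explains how to find the pilot and estimate them.

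**Algorithm 1** (input: data, a level $t>0$, a pilot class $\mathcal H$, and a target class $\mathcal G$).

1. If $t\ge1/256$, minimize (3) with $K=(1/2,1/2)$ and stop. No pilot is needed, since $r_s^K=\alpha_s$.
2. Otherwise split the tuples and the unlabeled points into three equal parts. On the first part, find a pilot by Theorem 6. From then on, flip each of its predictions independently with probability $t$.
3. On the second part, fit a channel $\hat K$ by Theorem 7, once for the pilot and once for its complement.
4. On the third part, minimize (3) for each fit. Return both candidates, and *select* the one with the larger likelihood in step 3.

### C. Estimation Error Bound

**Assumptions.**

- The loss is $\rho$-Lipschitz in its first argument and takes values in $[0,C_\ell]$ on $\mathcal G$.
- Under every distribution, the Rademacher complexity of $\mathcal G$ on $j$ points is at most $C_{\mathcal G}/\sqrt j$.
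- The binary class $\mathcal H$ has VC dimension $d\ge1$.

**Theorem 2.** *Suppose that some $h^\circ\in\mathcal H$ has both error rates at most $t/4$, and that*
$$V(128t)\ge C\Lambda^2(N+d/t). \tag{4}$$
*With probability at least $1-\delta$, a candidate $\hat g$ of Algorithm 1 satisfies*
$$R(\hat g)-R(g^*)\le C\Lambda\,\frac{\rho C_{\mathcal G}+C_\ell\sqrt N}{\sqrt{V(128t)}}. \tag{5}$$
*If $\Gamma(40t)\ge C\Lambda$, this holds for the selected candidate. If $t\ge1/256$, there is one candidate, and the hypotheses on $h^\circ$ and (4) can be replaced by $V(1/2)\ge C\Lambda^2N$.*

To compare (5) with (1), let $a_s$ be the difference between the two class weights that [1] assigns to instance $s$. Unbiasedness gives $\sum_sa_s(\alpha_s-\pi)=1$, so $\|a\|_2\ge V(1/2)^{-1/2}$. Read the coefficients in (1) in absolute value, as its proof requires. Its right side is then at least $c\rho C_{\mathcal G}/\sqrt{V(1/2)}$. Thus, up to the logarithm, (5) reduces the complexity term by a factor of at least $\sqrt{V(128t)/V(1/2)}$.

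For classification the rate itself improves. The next theorem is our main result.

**Theorem 3.** *Let $\min_{\mathcal H}R_{01}\le L$ and $\varepsilon>0$. Suppose that*
$$V\big(C(L+\varepsilon)\big)\ \ge\ C\Lambda^2\,\big(d+N(L+\varepsilon)\big)\,\frac{L+\varepsilon}{\varepsilon^2}. \tag{6}$$
*Run Algorithm 1 with $\mathcal G=\mathcal H$, the zero-one loss, and $t=4(L+\varepsilon)/\tau_*$. With probability at least $1-\delta$, a candidate satisfies*
$$R_{01}(\hat h)\le\min_{\mathcal H}R_{01}+\varepsilon .$$
*If $\Gamma(C(L+\varepsilon))\ge C\Lambda$, this holds for the selected candidate.*

Appendix C proves Theorems 2 and 3. By Lemma 2, the condition on $\Gamma$ holds once $V(1/2)\ge CN\Lambda$, regardless of $d$ and $\varepsilon$. Alternatively, $O(\log(1/\delta))$ labeled examples distinguish the pilot from its complement.

### D. Minimax Lower Bound

Let $\mathfrak E(L)$ be the minimax expected excess zero-one risk over all $(P_0,P_1)$ with $\min_{\mathcal H}R_{01}\le L$. Learners may be randomized and improper.

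**Theorem 4.** *Let $\mathcal H$ be any class of VC dimension $d\ge4$, and let $0\le L\le\tau_*/2$.*

1. *If $0<\varepsilon\le L/32$ and $V(L/3)\le cdL/\varepsilon^2$, then $\mathfrak E(L)\ge\varepsilon$.*
2. *Suppose $\pi\in[\pi_0,1-\pi_0]$ with $\pi_0>0$, and let the constants also depend on $\pi_0$. If $d\ge C$, $\varepsilon\le c$, and*
$$V\big(c(L+u)\big)\le\frac{c\,d}{\log^2(eM)}\cdot\frac{L+u}{u^2}\qquad\text{for all }0<u\le C\varepsilon, \tag{7}$$
*then $\mathfrak E(L)\ge\varepsilon$.*

The proof is in Appendix D. The condition on $\pi$ holds with $\pi_0=\tau_*/2$ whenever $m\ge nN$.

For $d\ge N(L+\varepsilon)$, the two theorems match up to a squared logarithm and constant rescalings. Accuracy $\varepsilon$ is attainable if (6) holds at some accuracy $u\le\varepsilon$. It is unattainable if the corresponding inequality fails at every $u\le C\varepsilon$. In particular, take $\delta=1/M$, and suppose $d\ge NL$, $LV(CL)\ge C\Lambda^2d$ and $\Gamma(CL)\ge C\Lambda$. Then
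$$c\sqrt{\frac{Ld}{V(L/3)}}\ \le\ \mathfrak E(L)\ \le\ C\Lambda\sqrt{\frac{Ld}{V(CL)}} .$$

The proofs of Theorems 1–4 allow any known law for the label vector. For a product law, $V(t)\equiv V(1/2)$. Theorem 4 therefore also shows that the gain in $V$ cannot come from any guarantee that depends only on the marginals.

## IV. Connecting the General Bound with Specific Applications

Call a position *pivotal* if flipping its label takes the label vector out of $S$. Let $I(S)$ be the expected number of pivotal positions in a tuple. It is positive for every nonempty proper $S$.

**Theorem 5.** *For $t\le c/N$, we have $c\min\{nI(S),m\}\le V(t)\le nI(S)$.*

Appendix E gives the proof. Substitution in (6) yields a fast rate for every constraint.

**Corollary 1.** *Let $\nu=\min\{nI(S),m\}>0$ and*
$$\varepsilon=C\big(\Lambda\sqrt{Ld/\nu}+\Lambda^2d/\nu\big).$$
*If $\min_{\mathcal H}R_{01}\le L$ and $L+\varepsilon\le c/N$, the conclusions of Theorem 3 hold.*

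In the cases below, $N\ge3$ and $m\ge nN$. Put $J(t)=\sum_{j\le N}\mathbb E(r_j-\tau)^2$, where $r_j=r_j^{(t,t)}$ and the sum is over one tuple. By (2) and $(r-\tau)^2\le2(r-\pi)^2+2(\pi-\tau)^2$,
$$nJ(t)/2\le V(t)\le nJ(t).$$

### A. Case 1: N-Tuples Comparisons

Here $S$ consists of the nonincreasing label vectors. For $\tau=1/2$, we have $\alpha_j=(N+1-j)/(N+1)$, so $J(t)\asymp N$ for all $t$. The marginals already give the right order of $V$, and the improvement is the fast rate.

### B. Case 2: Similar N-Tuples

All labels agree, so any other noisy label predicts $Y_j$ with squared error $t$. Hence
$$\mathbb E(r_j-\tau)^2=\mathbb E(Y_j-\tau)^2-\mathbb E(Y_j-r_j)^2\ge\tau_*^2-t .$$
Thus $J(t)\asymp N$ for $t\le\tau_*^2/2$, uniformly near $\tau=1/2$. The constants in (1) diverge there.

### C. Case 3: Mixed-Class N-Tuples

For $\tau=1/2$, the marginals are uninformative and $J(1/2)=0$. Exactly $2N$ admissible vectors have a pivotal position, and each has one. Therefore $I(S)=2N/(2^N-2)$, and Corollary 1 applies.

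### D. Case 4: Not-All-Negative N-Tuples

Let $\mu$ be the unconditioned product law, and put $\Pi=\Pr_\mu(Y_{-j}=0\mid Z_{-j})$. Then $r_j=\tau/(1-\tau_0\Pi)$, so $r_j-\tau\asymp\Pi$. Conditioning on $S$ changes the law of $Z_{-j}$ by a factor between $\tau$ and $1/\tau$. Hence
$$J(t)\asymp N\chi_t^{N-1},\qquad \chi_t=\mathbb E_\mu\big[{\Pr}_\mu(Y_1=0\mid Z_1)^2\big].$$
Since $\chi_0=\tau_0$ and $\chi_{1/2}=\tau_0^2$, the gain at low risk is exponential in $N$.

Two further constraints complete Table I, both with $\tau=1/2$. For a positive majority, $I(S)\asymp\sqrt N$, while $\alpha_j-1/2\asymp N^{-1/2}$. For parity, $J(t)=N(1-2t)^{2N-2}/4$, so the value of a tuple decays exponentially in $Nt$.

## V. Pilot Construction and Calibration

When $V(1/2)=0$, the marginal method cannot supply a pilot. This section obtains one directly.

### A. Finding an Accurate Pilot

**Theorem 6.** *Let $t<1/256$. Under the hypotheses on $h^\circ$ and (4) in Theorem 2, there is a rule that returns $\tilde h\in\mathcal H$ such that, with probability at least $1-\delta$, either $\tilde h$ or $1-\tilde h$ has both error rates at most $37t$.*

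The rule discards a classifier when another classifier exposes label information that it misses. Appendix F gives the construction and proof. After the random flips in Algorithm 1, the correctly oriented pilot has a channel in $[t,40t]^2$.

### B. Calibration Guarantee

**Theorem 7.** *Let $t<1/256$, assume (4), and observe the labels through an unknown $K\in[t,40t]^2$. Let $\hat K$ maximize the likelihood over the grid of mesh $t/(2M)$ in this square. With probability at least $1-\delta$,*
$$\mathsf H^2(K,\hat K)\le C\Lambda,\qquad |\sigma(K)-\sigma(\hat K)|\le C\Lambda\sqrt{N/V(128t)} .$$
*If also $\Gamma(40t)\ge C\Lambda$, then on the same event the complemented observations have a smaller maximized likelihood.*

The proof appears in Appendix G.

## VI. Conclusion

The value of a constrained tuple depends on how accurately its members can be classified, and the curve $V$ measures this dependence. Weighting by context removes the rank condition of [1], gives fast rates, and can reduce the required number of tuples exponentially in $N$.

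Some limits remain. We do not claim sharpness when $d<N(L+\varepsilon)$, when $L$ is of constant order, or when $\varepsilon>L/32$ and $\pi$ is close to $0$ or $1$. The learner uses an upper bound on the best risk. The results are statistical: the pilot search is exhaustive, and no experiments are reported.

## Appendix

Using one third of the data divides $M,V,\mathsf H^2,\Gamma$ by three and leaves $\pi$ unchanged. We keep the same symbols for each part. "With high probability" means outside an event of probability at most a sufficiently small fixed multiple of $\delta$. Note that (4) implies $t\ge1/M$.

We use three standard bounds.

**(T1) Bernstein's inequality.** A sum of independent variables, bounded in absolute value by $A$ and with total second moment at most $v$, deviates from its mean by more than $x$ with probability at most $2\exp(-c\min\{x^2/v,x/A\})$.

For $j\le M$ independent points with law $P$, each of the next two bounds holds with probability at least $1-(\delta/eM)^{10}$.

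**(T2) Rademacher bound** [17]. For all $f=\ell(g(\cdot),y)$ with $g\in\mathcal G$,
$$\Big|\sum_{i\le j}(f(X_i)-Pf)\Big|\le C\sqrt j\,\big(\rho C_{\mathcal G}+C_\ell\sqrt\Lambda\big).$$

**(T3) Relative deviation bound** [18, Thm. 5.1]. For all $f$ in a binary class of VC dimension at most $d$,
$$\Big|\sum_{i\le j}(f(X_i)-Pf)\Big|\le C\big(\sqrt{jd\Lambda\,P|f|}+d\Lambda\big).$$
Taking positive and negative parts extends this to $f=h-h^\circ$, $h\in\mathcal H$.

We also use $\psi(x)=e^x-1-x$. It satisfies $\psi(x)\le x^2$ for $x\le1$, and $\psi(x)\ge x^2/(2+A)$ for $x\ge-A$ with $A\ge0$.

### A. Proofs of Lemmas 1 and 2

By conditional Jensen, further randomization of a channel's output cannot increase $V$. Also $V(K)=\sum_s\mathbb Er_s^2-M\pi^2\le M\pi(1-\pi)$, and $r_s=\alpha_s$ at $t=1/2$. Items 1 and 2 are immediate at $t=1/2$, so let $t<1/2$.

If $e_0,e_1\le t$, flip an output equal to $y$ with probability
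$$t-\frac{1-2t}{1-e_0-e_1}\,e_y\ \in[t-e_y,t]. \tag{8}$$
The composite channel is $(t,t)$. This proves item 1 and monotonicity.

If a channel with rows $Q_0,Q_1$ satisfies the hypothesis of item 2, then $((1-t)Q_y-tQ_{1-y})/(1-2t)$ is a probability law for each $y$. Applying these laws after $(t,t)$ recovers the channel. This proves item 2.

For Lemma 2, let $T_B$ be block statistics, each with range in an interval of length $A$. Center them under $K$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, and apply Cauchy–Schwarz:
$$\Big|\sum_B(\mathbb E_{K'}-\mathbb E_K)T_B\Big|\le2\mathsf H\Big(\sum_B\operatorname{Var}_KT_B\Big)^{1/2}+A\mathsf H^2,\qquad \mathsf H=\mathsf H(K,K'). \tag{9}$$

Take $T_B=\sum_{s\in B}(\alpha_s-\pi)Z_s$ and $V_0=V(1/2)$. The total mean is the slope times $V_0$. The two slopes in the definition of $\Gamma$ differ by at least $1$. Hence $V_0\le2\mathsf H\sqrt{NV_0}+N\mathsf H^2$, which gives $\mathsf H^2\ge V_0/(6N)$.

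At an unlabeled point, the two probabilities of $Z=1$ differ by at least $|2\tau-1|-2t$. Hellinger distance, as normalized here, dominates total variation. This gives the second bound. ∎

### B. Proof of Theorem 1

By conditioning on the context,
$$\sum_s\mathbb E(r_s-\pi)=0,\qquad \sum_s\mathbb E[(r_s-\pi)Y_s]=V(K).$$
Therefore $\sum_s\mathbb E[w_s^y\mathbf 1\{Y_s=y'\}]=\mathbf 1\{y=y'\}$. Given $Y_s$, the instance $X_s$ has law $P_{Y_s}$ and is independent of $Z_{-s}$. The claim follows. ∎

### C. Proofs of Theorems 2 and 3

For Theorem 3, let $h^\circ$ minimize $R_{01}$ over $\mathcal H$. Its error rates are at most $L/\tau_*\le t/4$, and (6) implies (4).

Put $V=V(128t)$ and $\vartheta=\Lambda\sqrt{N/V}\le1$. If $t<1/256$, condition on the first two parts of the data and on the conclusions of Theorems 6 and 7. Consider the correctly oriented pilot, with true channel $K$ and fitted channel $\hat K$. Theorem 7 gives the assertions about selection. If $t\ge1/256$, let the $Z_s$ be independent fair coins, so that $K=\hat K$.

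In both cases $\hat V=V(\hat K)\ge V$ and $|w_s^y|\le2/V$. Moreover, every transition probability $\kappa$ of $K$ satisfies $\kappa V\ge\Lambda^2$.

**Step 1: bias.** Let $\phi_s=(r_s^{\hat K}-\pi)/\hat V$. Under $\hat K$, the sums $\sum\phi_s^2$, $\sum\phi_s$ and $\sum\phi_sZ_s$ have means $1/\hat V$, $0$ and $\sigma(\hat K)$. Their variances are at most $N/\hat V^3$, $N/\hat V$ and $N/\hat V$. Their block ranges have lengths at most $N/\hat V^2$, $2N/\hat V$ and $2N/\hat V$.

By (9), under $K$,
$$\sum\mathbb E\phi_s^2\le C/V,\qquad \sum\mathbb E\phi_s=O(\vartheta),\qquad \sum\mathbb E\phi_sZ_s=\sigma(\hat K)+O(\vartheta).$$
For $t<1/256$, use $\mathbb E\phi_sZ_s=e_0\mathbb E\phi_s+\sigma(K)\mathbb E\phi_sY_s$, the bound $\sigma(K)\ge1/2$, and Theorem 7. They give $\sum\mathbb E\phi_sY_s=1+O(\vartheta)$. In the other case this sum is exactly $1$. Thus
$$\sum_s\mathbb E(w_s^y)^2\le C/V,\qquad \sum_s\mathbb E[w_s^y\mathbf 1\{Y_s=y'\}]=\mathbf 1\{y=y'\}+O(\vartheta). \tag{10}$$

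**Step 2: sums of weights.** Fix $y$ and drop it from $w_s^y$. For each of the four groups $G=\{s:Y_s=y',Z_s=z\}$, put $\kappa=K(z\mid y')$ and $T_G=\sum_{s\in G}w_s$. Conditional independence and (10) give $\mathbb E\sum_{s\in G}w_s^2\le C\kappa/V$.

By a binomial tail bound, a block contains more than $J=C(N\kappa+\Lambda)$ members of $G$ with probability at most $(\delta/eM)^{10}$. Set the block's contribution to zero when this happens. With high probability nothing changes, and $\mathbb ET_G$ changes by at most $2/V$.

The truncated contributions to $T_G$ are bounded by $2J/V$. By Cauchy–Schwarz, their total second moment is at most $CJ\kappa/V$. The truncated contributions to $\sum_Gw_s^2$ lie in $[0,4J/V^2]$. Since $J\Lambda\le C\kappa V$, (T1) gives, with high probability,
$$|T_G-\mathbb ET_G|\le C\Lambda\sqrt{(N\kappa^2+\kappa)/V},\qquad \sum_{s\in G}w_s^2\le C\kappa/V. \tag{11}$$

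**Step 3: uniform deviations.** Given $(Y,Z)$, the weights are fixed. The instances in $G$ are then independent with the common law $P_G=\Pr(X\in\cdot\mid Y=y',Z=z)$. Put $\bar P=P_0+P_1$, so that $\kappa P_G\le\bar P$. By (10), (11) and Jensen's inequality, for every bounded $f$,
$$\Big|\sum_sw_sf(X_s)-P_yf\Big|\le\sum_G\Big|\sum_{s\in G}w_s\big(f(X_s)-P_Gf\big)\Big|+C\Lambda\frac{\sqrt N\,\bar P|f|+\sqrt{\bar Pf^2}}{\sqrt V}. \tag{12}$$

Split each group by the sign of its weights, and sort by decreasing $|w_s|$. By (T2) or (T3) and a union bound, all unweighted centered partial sums of length $j$ obey a bound of the form $a\sqrt j+a'$. Summation by parts bounds the corresponding weighted sum by
$$a\sum_j\frac{|w_{(j)}|}{\sqrt j}+a'\max_s|w_s|\ \le\ Ca\sqrt{\kappa\Lambda/V}+2a'/V. \tag{13}$$

For Theorem 2, take $a=C(\rho C_{\mathcal G}+C_\ell\sqrt\Lambda)$ and $a'=0$. Then (12) and (13) bound $\sup_{\mathcal G}|\widehat R-R|$ by the right side of (5). The excess risk is at most twice this supremum.

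For Theorem 3, take $f=h-h^\circ$, $a=C\sqrt{d\Lambda P_G|f|}$ and $a'=Cd\Lambda$. Let $x$ be the excess risk of $\hat h$. Then $\bar P|\hat h-h^\circ|\le(2L+x)/\tau_*$. Since $\widehat R(\hat h)\le\widehat R(h^\circ)$,
$$x\le C\Lambda\Big(\sqrt{d(L+x)/V}+(L+x)\sqrt{N/V}+d/V\Big).$$
If $x>\varepsilon$, condition (6) makes each of the three terms at most $x/4$, a contradiction. ∎

### D. Proof of Theorem 4

All distributions below are supported on a shattered set, so $\mathcal H$ contains a Bayes classifier.

**Part 1.** Let $q=\lfloor(d-2)/2\rfloor$. Choose shattered points $o_0,o_1$ and $x_{i,v}$, for $i\le q$ and $v=\pm1$. Set
$$\gamma=16\varepsilon/L\le\tfrac12,\qquad \Phi(r)=\frac{r/\tau_1}{r/\tau_1+(1-r)/\tau_0}.$$
For $\omega\in\{-1,0,1\}^q$, define
$$P_y(x_{i,v})=\frac{L}{4q\tau_y}\big[1+v\gamma\omega_i(y-\Phi(\pi))\big],\qquad P_y(o_{1-y})=L/2,$$
and put the remaining mass on $o_y$.

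The Bayes risk is at most $L$. All likelihood ratios lie in $[L/2,2/L]$, so the channel $y\mapsto P_y$ has value at most $V(L/3)$ by Lemma 1. Also
$$\tau_1P_1(x_{i,v})-\tau_0P_0(x_{i,v})=Lv\gamma\omega_i/(4q). \tag{14}$$

Compare $\omega\in\{\pm1\}^q$ with the vector obtained by setting $\omega_i=0$. After the signs $v$ of all observations in pair $i$ are hidden, the two data laws agree. Under the second law, the hidden signs are independent and fair given the rest. Under the first, the sign at $s$, given $X_{-s}$ and membership in pair $i$, has mean $\gamma\omega_i(\Phi(r_s)-\Phi(\pi))$. Here $r_s=\Pr(Y_s=1\mid X_{-s})$.

By the chain rule and convexity, the divergence of the signs from the uniform law is at most the sum of their divergences when each is conditioned on all the others. Each of these is at most the squared mean. The function $\Phi$ is $C$-Lipschitz, and pair $i$ has conditional probability at most $CL/q$. Hence the Kullback–Leibler divergence between the two data laws is at most
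$$C\,\frac Lq\,\gamma^2\,V(L/3)\le\frac18 .$$

By Pinsker's inequality and the triangle inequality, the laws with $\omega_i=\pm1$ are within total variation $1/2$. Under a uniform prior on $\{\pm1\}^q$, every learner therefore disagrees with the Bayes label at $x_{i,1}$ with probability at least $1/4$. Summing (14) over $i$ gives expected excess risk at least $L\gamma/16=\varepsilon$.

**Part 2.** If $\varepsilon\le L/32$, apply (7) at $u=\varepsilon$ and use Part 1. Otherwise let $\theta=C_1\varepsilon\le1/2$, with $C_1$ fixed below. Applying (7) at $L+u$ gives
$$V(\pi_0(L+u))\le\frac{2cd}{u\log^2(eM)}\qquad(0<u\le\theta). \tag{15}$$

*Construction.* Pass the labels through $(L,L)$ to obtain $Z$. Put
$$p_1=p=L+(1-2L)\pi,\qquad p_0=1-p,\qquad q=d-2,\qquad k_z=\lfloor p_zq\rfloor .$$
Both $p_z$ are at least $\pi_0$. Choose shattered points $o_0,o_1,x_1,\dots,x_{k_0+k_1}$. Draw $\omega$ uniformly from the vectors with $k_0$ zeros and $k_1$ ones.

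Given $Z_s=z$, let $X_s=x_i$ with probability $\theta/(qp_z)$ for each $i$ with $\omega_i=z$. Otherwise let $X_s=o_z$. The Bayes risk is $L$, and labeling $x_i$ differently from $\omega_i$ costs at least $\tau_*\theta/(2q)$.

*Information bound.* Partition $[0,q]$ into sets $A_0,A_1$ of lengths $p_0q,p_1q$. Assign the $i$-th unit interval to $A_{\omega_i}$ for $i\le k_0+k_1$, and split the remainder in a fixed way. Independently at each $s$, reveal a uniform point of $A_{Z_s}$ with probability $\theta$, and reveal $Z_s$ otherwise. The data are a function of these observations, and the function does not depend on $\omega$.

Let $E$ be the set of positions where a point is revealed, and let $\mu_p$ be the product Bernoulli$(p)$ law. Compare with the experiment in which those points are independent and uniform on $[0,q]$, which does not depend on $\omega$. The mutual information $\mathcal I$ between $\omega$ and the data then satisfies
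$$\mathcal I\le \mathrm{KL}(Z\|\mu_p)-\mathbb E_E\,\mathrm{KL}(Z_{E^c}\|\mu_p)\le D(0)-D(\theta).$$
Here $D(u)=\mathrm{KL}(Z^u\|\mu_p)$, and $Z^u$ replaces each bit of $Z$, with probability $u$, by a fresh Bernoulli$(p)$ bit. The second inequality is data processing.

Let $\rho_s=\Pr(Z_s^u=1\mid Z^u_{-s})$, which lies in $[u\pi_0,1-u\pi_0]$. Differentiating gives
$$-D'(u)=\frac1{1-u}\sum_s\mathbb E\big[(\rho_s-p)(\operatorname{logit}\rho_s-\operatorname{logit}p)\big]\le C\log\frac eu\sum_s\mathbb E(\rho_s-p)^2 .$$
We have $|\rho_s-p|\le|\Pr(Y_s=1\mid Z_{-s}^u)-\pi|$. Every transition probability from $Y$ to $Z^u$ is at least $\pi_0(L+u)$. By Lemma 1, the last sum is at most $V(\pi_0(L+u))$. Integrate, using $V\le M$ for $u\le M^{-2}$ and (15) elsewhere. This gives $\mathcal I\le C+Ccd$.

*Conclusion.* There are at least $2^{\pi_0q-1}$ possible vectors $\omega$. For some $c_1=c_1(\pi_0)>0$ and large $d$, each Hamming ball of radius $c_1q$ thus has prior mass at most $e^{-c_1q}$. By Fano's inequality, a learner is within that radius of $\omega$ with probability at most $(\mathcal I+\log2)/(c_1q)$. This is at most $1/2$ for small $c$ and large $d$. The expected excess risk is at least $c_1\tau_*\theta/4$, which is at least $\varepsilon$ for $C_1=4/(c_1\tau_*)$. ∎

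### E. Proof of Theorem 5

At $t=0$, we have $r_s=Y_s$ at pivotal positions and $r_s=\tau$ elsewhere. Taking $a=\tau$ in (2) gives $V(t)\le V(0)\le nI(S)$.

Fix $y\in S$ with position $j$ pivotal, and let $A=\{Z_{-j}=y_{-j}\}$. For $t\le c/N$,
$$\Pr(Y=y,A)\ge\tfrac12\Pr(Y=y),$$
$$\Pr(Y\ne y,A)\le\tau_*^{-1}\big[(1+t/\tau_*)^{N-1}-1\big]\Pr(Y=y).$$
The second bound holds because every other vector in $S$ differs from $y$ outside position $j$. For small $c$, it follows that $|r_j-y_j|\le\tau_*/2$ on $A$.

For each fixed $j$, these events are disjoint as $y$ varies. Therefore
$$\sum_{j\le N}\Pr(|r_j-\tau|\ge\tau_*/2)\ge I(S)/2 .$$
If $|\pi-\tau|\le\tau_*/4$, the tuples contribute at least $cnI(S)$ to $V(t)$. Otherwise the unlabeled points contribute at least $cm$. ∎

### F. Proof of Theorem 6

We need tests whose errors are exponentially small *conditionally on the labels*. The union bound over $\mathcal H$ then costs no factor of $N$. The following inequality provides such tests.

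**Lemma 3.** *Let $(W_s,W_s')$, $s\le M$, be independent pairs on finite sets. Let $\eta\in(0,1]$ and $\beta\ge0$. Suppose that each pair has a value $w_0$ such that, for all $w,z$,*
$$\Pr(W_s=w_0\mid W'_s=z)\ge\eta,\qquad \Pr(W'_s=z\mid W_s=w)\ge e^{-\beta}\Pr(W'_s=z\mid W_s=w_0).$$
*Then, for $\lambda=\eta/(2+\beta)$ and every positive function $G$,*
$$\mathbb E\big[\mathbb E[G(W')\mid W]^{-\lambda}\big]\le\exp\big(-\lambda\,\mathbb E\log G(W')\big).$$

*Proof.* First consider one pair. Put
$$u=\log G(W'),\qquad \xi=\log\mathbb E[G(W')\mid W],\qquad \Delta=\xi-\xi_0,$$
where $\xi_0$ is the value of $\xi$ at $w_0$. Then $\Delta\ge-\beta$, and
$$\mathbb E\xi-\mathbb Eu=\mathbb E\psi(u-\xi)\ge\eta\,\mathbb E\psi(u-\xi_0)\ge\eta\,\mathbb E\psi(\Delta).$$
The first inequality restricts to the event $W=w_0$. The second uses $\mathbb E[e^u\mid W]=e^\xi$ and $\mathbb E[u\mid W]\le\xi$.

Since $-\lambda\Delta\le1$, we have $\psi(-\lambda\Delta)\le\lambda^2\Delta^2\le\lambda\eta\,\psi(\Delta)$. Using $\log x\le x-1$,
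$$\log\mathbb Ee^{-\lambda\xi}\le-\lambda\mathbb E\xi+\mathbb E\psi(-\lambda\Delta)\le-\lambda\mathbb Eu .$$

For several pairs, apply this to the first pair with $W_{>1}$ fixed. With $f=-\lambda\log\mathbb E[G\mid W_1',W_{>1}]$, the left side of the claim is at most
$$\mathbb E_{W_{>1}}\exp(\mathbb E_{W_1'}f)\le\exp\big(\mathbb E_{W_1'}\log\mathbb E_{W_{>1}}e^f\big),$$
by Hölder's inequality. Induction completes the proof. ∎

**Step 1: a test between two channels.** Let $\mathcal T$ be the set of channels from $y$ to $(a,b)\in\{0,1\}^2$ whose rows are empirical laws of at most $M$ points. Then $|\mathcal T|\le(M+1)^8$. Define two subsets:

- $\mathcal T_0$: both error rates of $a$ are at most $t$.
- $\mathcal T_1$: both error rates of $b$ are at most $t$, and the slope of $a$ has absolute value at most $1-18t$.

Fix $Q_0\in\mathcal T_0$ and $Q_1\in\mathcal T_1$. Choose $c_0,c_1$ so that $v=b-c_a$ has mean zero under both rows of $Q_0$. Solving these two equations gives $|c_1-c_0|\le1+4t$ and $c_0,c_1\in[-2t,1+2t]$.

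Under $Q_1$,
$$\gamma:=\mathbb E[v\mid1]-\mathbb E[v\mid0]\ge1-2t-(1+4t)(1-18t)\ge12t .$$
The positive and negative parts of $v$ satisfy $\mathbb E[v^-\mid1]\le3t$ and $\mathbb E[v^+\mid0]\le3t$. Hence
$$\mathbb E[|v|\mid0]+\mathbb E[|v|\mid1]\le\gamma+12t\le2\gamma .$$

Given $W=(a,b)$, draw a mark $U\in\{-1,0,1\}$ with
$$\Pr(U=\pm1\mid W)=\frac t2+\frac{t\,v^\pm}{2\gamma}.$$
Then $\Pr(U=0\mid W)\ge1/2$. Under $Q_1$, we have $\Pr(U\ne0\mid y)\le2t$, and the means $\mu_y=\mathbb E[U\mid y]$ satisfy $\mu_1-\mu_0=t/2$.

Under $Q_1$, the bit $b\mathbf 1\{U=0\}$ has error rates at most $3t$. Flip it as in (8), with probabilities in $[t,4t]$, to obtain a bit $Z$ with channel exactly $(4t,4t)$.

Perform this randomization independently at all positions. With $r_s=r_s^{(4t,4t)}$, define
$$\phi_s=\frac{\mu_0+(\mu_1-\mu_0)r_s}{4t}\in[-\tfrac12,\tfrac12],\qquad G=\prod_s(1+U_s\phi_s),\qquad F_{Q_0,Q_1}(W)=\mathbb E[G\mid W].$$

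Under $Q_0$, the nonzero marks are independent fair signs given $(Y,Z,|U|)$. Therefore
$$\mathbb E_{Q_0}[F_{Q_0,Q_1}\mid Y]=1. \tag{16}$$

Under $Q_1$, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\mathbb E[\log G\mid Y]\ge\sum_B\zeta_B,\qquad \zeta_B=\sum_{s\in B}\mathbb E[\mu_{Y_s}\phi_s-2t\phi_s^2\mid Y].$$
The $\zeta_B$ are independent. Since $\mathbb E[\mu_{Y_s}\mid Z_{-s}]=4t\phi_s$, their total mean is
$$A=2t\sum_s\mathbb E\phi_s^2\ge tV(4t)/32,$$
by (2). Also $|\zeta_B|\le3t\sum_{s\in B}\mathbb E[|\phi_s|\mid Y]\le3tN/2$, so $\sum_B\mathbb E\zeta_B^2\le9tNA/2$. By (T1),
$$\mathbb E[\log G\mid Y]\ge tV(4t)/64 \tag{17}$$
except with probability $2e^{-cV(4t)/N}$. By (4), with high probability (17) holds for all pairs $(Q_0,Q_1)$ at once.

Now condition on $Y$ and apply Lemma 3 with $W_s'=(Z_s,U_s)$. If $Y_s=y$, let $w_0$ be the more likely of the two values of $W_s$ with $b=y$. Its probability is at least $1/4$. Compare the output probabilities given $w_0$ with those given only $y$:

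- For outputs with $U=\pm1$, the ratio is at least $(t/2)/(2t)$.
- For the output $(y,0)$, it is at least $(1-4t)/2$.
- For the output $(1-y,0)$, it is at least $(t/2)/(4t)$.

Thus $\eta=1/32$ is valid. Given any $w$, each mark has probability at least $t/2$, as does each output with $U=0$. Given a nonzero mark, the law of $Z$ does not depend on $w$. Thus $\beta=\log(2/t)$ is valid, and $1/\lambda\le C\Lambda$.

Set $k=(d+16)\log(M+1)+\log(20/\delta)$. Whenever (17) holds, Lemma 3, Markov's inequality and (4) give
$${\Pr}_{Q_1}\big(F_{Q_0,Q_1}<e^k\mid Y\big)\le\exp\big(\lambda k-\lambda tV(4t)/64\big)\le e^{-k}. \tag{18}$$

**Step 2: the rule.** Write $W_s^{h,h'}=(h(X_s),h'(X_s))$. Say that $h$ *survives* if, for every $h'\in\mathcal H$, there is a $Q_0\in\mathcal T_0$ such that
$$F_{Q_0,Q_1}(W^{h,h'})<e^k\qquad\text{for all }Q_1\in\mathcal T_1 .$$
Return any survivor, or an arbitrary classifier if there is none.

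**Step 3: uniformity over $\mathcal H$.** By Lemma 1 and (T1), with high probability each class has at least $V(4t)/2$ instances. By (T3) and (4), the empirical and true error rates then satisfy
$$|\hat e_y-e_y|\le e_y/2+t/2 \tag{19}$$
for all members of $\mathcal H$ and their complements. In particular, $h^\circ$ has empirical error rates at most $t$.

Generate the data by first drawing $Y$ and a list of instances for each class, and then assigning each list to its positions by a uniform permutation. Condition on $Y$ and the lists. This determines whether (17) and (19) hold. By Sauer's lemma, at most $(M+1)^d$ restrictions of $\mathcal H$ remain.

For each pair of restrictions, the empirical channel $Q$ of $W^{h,h'}$ is now fixed. The array $W^{h,h'}$ is uniform among arrays with that empirical channel. This is the law of independent sampling through $Q$, conditioned on an event of probability at least $(M+1)^{-8}$ [19, Thm. 11.1.4]. Hence the probability bounds from (16) and (18) transfer at a cost of $(M+1)^8$.

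For $h=h^\circ$ and any $h'$, the empirical channel lies in $\mathcal T_0$. Take it as $Q_0$. By (16), Markov's inequality and a union bound over $h'$ and $Q_1$, the classifier $h^\circ$ survives except with probability $(M+1)^{d+16}e^{-k}=\delta/20$.

If the empirical slope of $h$ has absolute value at most $1-18t$, the empirical channel of $W^{h,h^\circ}$ lies in $\mathcal T_1$. Take it as $Q_1$. By (18) and a union bound over $h$ and $Q_0$, no such $h$ survives, except with probability $\delta/20$.

Thus the returned classifier or its complement has empirical error rates below $18t$. By (19), its true error rates are at most $37t$. ∎

### G. Proof of Theorem 7

**Step 1: likelihood.** The grid point nearest to $K$ has likelihood at least $(1-1/(2M))^M\ge1/2$ times the true likelihood. Any fixed $K'$ reaches half the true likelihood with probability at most $\sqrt2\exp(-\mathsf H^2(K,K')/2)$. This follows from Markov's inequality applied to the square root of the likelihood ratio.

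Take a union bound over the $O(M^2)$ grid channels and their complements. It gives $\mathsf H^2(K,\hat K)\le C\Lambda$ and the assertion about the complemented observations.

Put $V=V(128t)$. It remains to prove, for all $K,K'\in[t,40t]^2$ with slopes $\sigma,\sigma'$, that
$$\mathsf H^2(K,K')\le C\Lambda\quad\Longrightarrow\quad|\sigma-\sigma'|\le C'\Lambda\sqrt{N/V}. \tag{20}$$

**Step 2: ordered channels.** Suppose $e_y'\ge e_y$ for both $y$, and $K'\ne K$. Put $\beta=1-\sigma'/\sigma$, so that $\sigma-\sigma'\le\beta\le80t$. The channel $K'$ equals $K$ followed by replacement of each bit, with probability $\beta$, by an independent bit of mean $(e_0'-(1-\beta)e_0)/\beta\in[0,1]$.

Let $E$ be the set of replaced positions. Put $p=e_0+\sigma\pi$ and $D(K)=\sum_B\mathrm{KL}(P_K^B\|\mu_p)$, and define $p'$ and $D(K')$ likewise. The replacement maps $\mu_p$ to $\mu_{p'}$. With $Z$ generated by $K$, data processing gives
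$$D(K')\le\mathbb E_E\,\mathrm{KL}(Z_{E^c}\|\mu_p).$$

We bound the right side in two ways. First, expand it by the chain rule. Each position is retained with probability $1-\beta$, and removing conditioning variables only decreases its term. Hence
$$D(K')\le(1-\beta)D(K).$$
Second, the conditional divergence of $Z_E$ given $Z_{E^c}$ is at least the sum of its marginal divergences. Pinsker's inequality gives
$$D(K)-D(K')\ge2\sigma^2\,\mathbb E\sum_{s\in E}\big(\Pr(Y_s=1\mid Z_{E^c})-\pi\big)^2\ge\beta V/2 .$$
For the last step, fill the erased context bits with zeros. The resulting error rates are at most $120t$, so Lemma 1 applies.

Let $u_B=\log(P_K^B/\mu_{p'})$ and $D=\sum_B\mathbb E_Ku_B$. Since $p$ is the average mean of the bits, $D\ge D(K)$. The gap $\Delta=D-D(K')$ therefore satisfies
$$\Delta\ge\beta D,\qquad \Delta\ge\beta V/2 .$$

We have $|u_B|\le A:=N\log(1/t)$ and $\mathbb E_Ke^{-u_B}=1$. Thus
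$$\mathbb E_Ku_B^2\le(2+A)\,\mathbb E_K\psi(-u_B)=(2+A)\,\mathbb E_Ku_B .$$
Nonnegativity of divergence gives $\sum_B\mathbb E_{K'}u_B\le D(K')$. By (9),
$$\Delta\le2\mathsf H\sqrt{(2+A)\Delta/\beta}+2A\mathsf H^2 .$$
Hence $\Delta\le CA\mathsf H^2/\beta$, and so $\beta^2\le CN\Lambda^2/V$. This proves (20) for ordered channels, in either order.

**Step 3: unordered channels.** Now the differences $\Delta_y=e_y'-e_y$ have opposite signs. By symmetry, assume $q=1-\pi\le1/2$. The total number of ones among the outputs has variance at most $M(40t+Nq)$. Its means under the two channels differ by $M(q|\Delta_0|+\pi|\Delta_1|)$. Since $Mq\ge V\ge N\Lambda$, (9) gives
$$q|\Delta_0|+\tfrac12|\Delta_1|\le C\sqrt{\Lambda(t+Nq)/M}.$$

If $Nq\ge t$, this implies $|\Delta_0|+|\Delta_1|\le C\sqrt{N\Lambda/V}$, as required.

If $Nq<t$, it implies $M\Delta_1^2/t\le C\Lambda$. Let $K''=(e_0',e_1)$. By data processing from the joint law of labels and outputs,
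$$\mathsf H^2(K',K'')\le\sum_B\mathrm{KL}(P_{K'}^B\|P_{K''}^B)\le CM\Delta_1^2/t\le C\Lambda .$$
The triangle inequality gives $\mathsf H^2(K,K'')\le C\Lambda$. The channels $K$ and $K''$ are ordered, so Step 2 gives $|\Delta_0|\le C\Lambda\sqrt{N/V}$. Together with $|\Delta_1|\le C\sqrt{\Lambda/M}$, this proves (20). ∎
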